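\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Km}{\mathcal{K}^-}
\newcommand{\KmL}{\mathcal{K}^-\mathcal{L}}
\newcommand{\low}[1]{\lfloor #1\rfloor}
\newcommand{\einf}[2]{\lfloor\!\lfloor #1\rfloor\!\rfloor_{#2}}

\begin{document}

\title{A Short Proof of the Small-Gain Theorem for
Input-to-State Safety of Large-Scale Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the trajectory-based
small-gain theorem for input-to-state safety (ISSf) due to Wang, Liu, and
Jiang. The theorem concerns finitely many safety indicator functions, each
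bounded from below by an ISSf estimate in minimum form that involves the
others. Under an observability-type assumption and a cyclic small-gain
condition on the negative real axis, it asserts that their minimum obeys an
ISSf estimate for as long as the solution exists. Our proof fixes a time $t$,
restarts the given estimates at $t/2,t/4,\ldots$, and substitutes the
resulting inequalities into one another. The overall transient bound then
appears as a closed formula. No sequence of settling times, auxiliary signal,
or existence theorem for class $\mathcal{KL}$ functions is needed. The theorem
is recovered in full, with explicit comparison functions, and with an input
gain and an offset that are no more conservative than those of the original
proof.
\end{abstract}

\begin{IEEEkeywords}
Input-to-state safety, small-gain theorem, large-scale systems, comparison
functions.
\end{IEEEkeywords}

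\section{Introduction}\label{sec:intro}

Input-to-state safety (ISSf) measures how far a disturbance can drive a system
beyond a safety constraint \cite{RJ16,KA19}. When several constraints interact,
one would like to certify them together from estimates made for each one
separately. Small-gain theorems of this kind were obtained for barrier
functions in \cite{LXH22,LXH24}. Recently, Wang, Liu, and Jiang
\cite[Theorem~2]{WLJ26} proved a version that starts from estimates along
trajectories, restricts the loop gains on the negative real axis only, and does
not assume forward completeness.

Up to a change of sign, their theorem is a close relative of the small-gain
theorems for input-to-output stability \cite{JTP94,JW08,KJ11}; see \cite{JL26}
for a survey. In results of this type, a bound that is constant in time is easy
to obtain. The work lies in showing that the effect of the initial state decays
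uniformly, as a class $\mathcal{KL}$ function.

Two routes to this decay are well established. The first goes back to
\cite[Lemma~A.1]{JTP94} and is followed in \cite{IS02,WLJ26}. One defines a
sequence of settling times recursively, proves by induction that the bound
improves after each of them, and converts the resulting
$\varepsilon$--$\delta$ statement into a $\mathcal{KL}$ estimate by a separate
construction. The second route takes an upper limit as $t\to\infty$
\cite{DRW07,TWJ09}. It reaches an asymptotic gain quickly, but gives no
uniformity by itself. In \cite{DRW07}, uniformity comes from the
characterization of input-to-state stability in \cite{SW96}. That result
concerns the full state of a system with complete solutions, and does not apply
as it stands to safety indicator functions. The stability theorem closest to
the present setting is \cite[Theorem~3.1]{KJ11}. It supplies a formula for the
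input gain, while its $\mathcal{KL}$ function is asserted to exist.

The contribution of this paper is a proof of \cite[Theorem~2]{WLJ26}, under the
same hypotheses, in which the decay is computed directly. Let $\Gamma$ be the
gain operator and $\mathbf B$ the vector of the given transient bounds. We fix
$t$ and go backward through the times $t/2,t/4,\ldots$. Each step applies
$\Gamma$ once and leaves one transient term behind. Since the iterates of
$\Gamma$ tend to zero, the transient that remains is
\begin{align*}
\inf_{k\ge0}\Gamma^k\big(\mathbf B(s,2^{-k-1}t)\big).
\end{align*}
The terms of this infimum tend to zero uniformly in $t$. Its smallest entry is
therefore already a comparison function of the required class, and nothing has
to be constructed afterward. All the times involved lie in $[0,t]$, so a finite
escape time needs no special treatment.

Several ingredients are borrowed. Restarting an estimate at a fraction of the
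current time is an idea of \cite{JTP94}. The facts about $\Gamma$ in
Lemma~\ref{lem:gain} are known. They are the mirror images of
\cite[Propositions~2.7 and~2.9]{KJ11} (see also \cite{Ruf07,MKG21}), and we
include a short proof by the usual cycle argument. Repeated substitution is
applied to a time-independent inequality in the proof of
\cite[Proposition~2.9]{KJ11} and in \cite{WLJ26}. Iteration over geometric
scales is also familiar from elliptic regularity \cite[Lemma~8.23]{GT01}. What
we add is to carry the substitution through infinitely many shrinking restart
times and to take the outcome itself as the transient bound. We have not found
this formula in the small-gain literature.

Section~\ref{sec:prelim} fixes the notation and recalls ISSf.
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} proves
it. Section~\ref{sec:linear} evaluates the formulas for linear gains, and
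Section~\ref{sec:conclusion} closes the paper. The two lemmas needed in the
proof are established in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}\label{sec:notation}

Inequalities, infima, and limits of vectors are understood entry by entry. We
write $\mathbf u\wedge\mathbf v$ for the entrywise minimum of two vectors,
$\low{\mathbf u}$ for the smallest entry of $\mathbf u$, and $\R_+$ for
$[0,\infty)$. The $k$-fold composition of a map $\Gamma$ is $\Gamma^k$, and
$\Gamma^0$ is the identity. The symbol $\einf{g}{J}$ stands for the essential
infimum of a scalar function $g$ over an interval $J=[a,b)$, and equals $0$ if
$J$ is empty. With this convention,
\begin{align}
J'\subseteq J\ \Rightarrow\ \einf{g}{J'}\ge\min\{\einf{g}{J},0\}.
\label{eq:sub}
\end{align}

We use the comparison classes of \cite{WLJ26}. The class $\Km$ consists of the
continuous functions $\R\to\R$ that vanish on $[0,\infty)$ and increase
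strictly on $(-\infty,0]$. The class $\KmL$ consists of the continuous
functions $\beta:\R\times\R_+\to\R$ such that $\beta(\cdot,t)\in\Km$ for each
$t$, and $\beta(s,\cdot)$ is nondecreasing with limit zero for each $s<0$.
Everything below remains valid if $\beta(s,\cdot)$ is instead required to
increase strictly for $s<0$.

The following closure properties are immediate. Both classes are closed under
finite minima, and a member is unchanged by taking its minimum with the zero
function. If $\gamma,\gamma'\in\Km$, then $\gamma\circ\gamma'$ and
$s\mapsto\min\{s,\gamma(s)\}$ are in $\Km$. If also $\beta\in\KmL$ and $a>0$,
then $\gamma(\beta(s,t))$, $\beta(\gamma(s),t)$, and $\beta(s,at)$ are in
$\KmL$.

\subsection{Input-to-State Safety (ISSf)}

We study the system
\begin{align}
\dot x=f(x,w),\qquad x\in\R^n,\quad w\in\R^m,\label{eq:sys}
\end{align}
with $f$ locally Lipschitz on $\mathcal D\times\R^m$ for an open set
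$\mathcal D\subseteq\R^n$. An \emph{input} is a measurable, essentially bounded
function $w:\R_+\to\R^m$. Each $x(0)\in\mathcal D$ and each input determine a
unique maximal solution $x:[0,t_m)\to\mathcal D$, where $0<t_m\le\infty$
\cite[Section~I.5]{Hal80}. An inequality holds \emph{along all solutions} if it
holds for every $x(0)\in\mathcal D$, every input, and every $t\in[0,t_m)$.

\begin{definition}[see \cite{WLJ26}]
Let $h:\R^n\to\R$ be continuous. We call \eqref{eq:sys} ISSf with respect to
the safety indicator function $h$ if, along all solutions,
\begin{align}
h(x(t))\ge\min\big\{&\beta(\sigma(x(0)),t),\nonumber\\
&\chi(\einf{\psi^w(w(\cdot))}{[0,t)}),\,c\big\}\label{eq:ISSf}
\end{align}
for some $\beta\in\KmL$, $\chi\in\Km$, $c\le0$, and continuous
$\sigma:\mathcal D\to\R$ and $\psi^w:\R^m\to\R$.
\end{definition}

\section{System Description and Main Result}\label{sec:main}

\subsection{System Description}

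Let $h_1,\ldots,h_N:\R^n\to\R$ be continuous, with $N\ge2$, and put
$h=\min_i h_i$. Indices $i$ and $j$ range over $\{1,\ldots,N\}$. The next two
assumptions are those of \cite{WLJ26}.

\begin{assumption}\label{as:ISSf}
For every $i$, along all solutions,
\begin{align}
h_i(x(t))\ge\min\big\{&\beta_i(\sigma_i(x(0)),t),\nonumber\\
&\min_{j\ne i}\gamma_{ij}(\einf{h_j(x(\cdot))}{[0,t)}),\nonumber\\
&\chi_i(\einf{\psi_i^w(w(\cdot))}{[0,t)}),\,c_i\big\},\label{eq:A1}
\end{align}
where $\beta_i\in\KmL$, $\gamma_{ij}\in\Km\cup\{0\}$, $\chi_i\in\Km$,
$c_i\le0$, and $\sigma_i:\mathcal D\to\R$ and $\psi_i^w:\R^m\to\R$ are
continuous.
\end{assumption}

\begin{assumption}\label{as:UO}
For every $i$, along all solutions,
\begin{align}
\sigma_i(x(t))\ge\alpha_i^o\big(\min\{&\sigma_i(x(0)),\,
\min_j\einf{h_j(x(\cdot))}{[0,t)},\nonumber\\
&\min_j\einf{\psi_j^w(w(\cdot))}{[0,t)},\,c_i^o\}\big),\label{eq:A2}
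\end{align}
where $\alpha_i^o\in\Km$ and $c_i^o\le0$.
\end{assumption}

The gains define two operators $\Gamma,Q:\R^N\to\R^N$ by
\begin{align}
\Gamma_i(\mathbf s)=\min_{j\ne i}\gamma_{ij}(s_j),\qquad
Q(\mathbf s)=\bigwedge_{k=0}^{N-1}\Gamma^k(\mathbf s).\label{eq:GQ}
\end{align}
Both are continuous, nondecreasing, and nonpositive, and both vanish at
$\mathbf 0$. Since each $\gamma_{ij}$ is nondecreasing,
\begin{align}
\Gamma(\mathbf u\wedge\mathbf v)=\Gamma(\mathbf u)\wedge\Gamma(\mathbf v),
\label{eq:minpres}
\end{align}
and $Q$ has the same property. We collect the remaining data in the vectors
$\mathbf c=(c_i)_i$ and
\begin{align*}
\mathbf H(t)&=\big(h_i(x(t))\big)_i,\qquad
\Omega(\xi)=\big(\beta_i(\sigma_i(\xi),0)\big)_i,\\
\mathbf w(t)&=\big(\chi_i(\einf{\psi_i^w(w(\cdot))}{[0,t)})\big)_i,\\
\mathbf B(s,t)&=\big(\beta_i(s,t)\big)_i,\qquad
\mathbf X(s)=\big(\chi_i(s)\big)_i.
\end{align*}
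The central object of the paper is the function
\begin{align}
\hat\beta(s,t)=\inf_{k\ge0}
\big\lfloor\Gamma^k\big(\mathbf B(s,2^{-k-1}t)\big)\big\rfloor.
\label{eq:betahat}
\end{align}

\subsection{Main Results}

Theorem~\ref{thm:main} is \cite[Theorem~2]{WLJ26}, with a formula for each
function whose existence is claimed there.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:ISSf} and~\ref{as:UO} hold, and suppose that
\begin{align}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_ri_1}(s)>s,
\qquad\forall s<0,\label{eq:SG}
\end{align}
whenever $2\le r\le N$ and $i_1,\ldots,i_r$ are distinct. Define
\begin{subequations}\label{eq:formulas}
\begin{align}
\sigma(\xi)&=\min_i\min\{\sigma_i(\xi),c_i^o\},\qquad
\psi^w=\min_i\psi_i^w,\\
\alpha^o(s)&=\min\{s,\alpha_1^o(s),\ldots,\alpha_N^o(s)\},\\
\phi(s)&=\min\{s,\low{Q(\mathbf B(s,0))}\},\\
\chi(s)&=\min\{s,\low{Q(\mathbf X(s))}\},\qquad c=\low{Q(\mathbf c)},\\
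\beta(s,t)&=\hat\beta\big(\alpha^o(\phi(s)),t\big).
\end{align}
\end{subequations}
Then $\beta\in\KmL$, $\chi,\alpha^o\in\Km$, $c\le0$, and $\sigma$ and $\psi^w$
are continuous. Along all solutions, we have the bound
\begin{align}
\mathbf H(t)\ge Q(\Omega(x(0)))\wedge Q(\mathbf w(t))\wedge Q(\mathbf c),
\label{eq:bound}
\end{align}
the ISSf estimate \eqref{eq:ISSf} for $h=\min_ih_i$, and
\begin{align}
\sigma(x(t))\ge\alpha^o\big(\min\{&\sigma(x(0)),\,
\min_j\einf{h_j(x(\cdot))}{[0,t)},\nonumber\\
&\min_j\einf{\psi_j^w(w(\cdot))}{[0,t)},\,\min_jc_j^o\}\big).\label{eq:UO}
\end{align}
\end{theorem}

Section~\ref{sec:proof} contains the proof. The corollaries in \cite{WLJ26} are
special cases of the theorem. We record the explicit form of the one in which
the transients depend on the indicators themselves.

\begin{corollary}\label{cor:sigma}
Let Assumption~\ref{as:ISSf} hold with $\sigma_i=h_i$ for all $i$, and assume
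\eqref{eq:SG}. Then \eqref{eq:bound} holds, and so does \eqref{eq:ISSf} with
$\sigma=h$, $\beta(s,t)=\hat\beta(\phi(s),t)$, and $\psi^w,\chi,c$ as in
\eqref{eq:formulas}.
\end{corollary}

\begin{IEEEproof}
By continuity of $h_i(x(\cdot))$, Assumption~\ref{as:UO} holds with
$\alpha_i^o(s)=\min\{s,0\}$ and $c_i^o=0$. Then \eqref{eq:formulas} gives
$\alpha^o\circ\phi=\phi$ and $\sigma=\min\{h,0\}$. Since $\phi$ vanishes on
$[0,\infty)$, we may replace $\sigma$ by $h$ in \eqref{eq:ISSf}.
\end{IEEEproof}

\begin{remark}
The proof in \cite{WLJ26} uses the same $\psi^w$. Its input gain and offset are
obtained from our $\chi$ and $c$ by replacing $Q$ with a smaller operator and
adding further terms to the minimum. Ours are therefore at least as close to
zero. In particular, $c=0$ when all $c_i=0$. We make no comparison between the
transient terms, since the one in \cite{WLJ26} is not explicit.
\end{remark}

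\section{Proof of the Main Result}\label{sec:proof}

Lemma~\ref{lem:gain} in Appendix~\ref{app:gain} shows that, for every
$\mathbf a\le\mathbf 0$ and every $\mathbf v\in\R^N$,
\begin{gather}
\mathbf v\ge\mathbf a\wedge\Gamma(\mathbf v)\ \Rightarrow\
\mathbf v\ge Q(\mathbf a),\label{eq:static}\\
\Gamma^k(\mathbf a)\ge Q(\mathbf a)\quad\forall k\ge0,\qquad
\lim_{k\to\infty}\Gamma^k(\mathbf a)=\mathbf 0.\label{eq:iterates}
\end{gather}
Lemma~\ref{lem:KL} in Appendix~\ref{app:KL} shows that $\hat\beta\in\KmL$. The
closure properties in Section~\ref{sec:notation} then give
$\alpha^o,\phi,\chi\in\Km$ and $\beta\in\KmL$. Clearly $c\le0$, and $\sigma$
and $\psi^w$ are continuous. It remains to prove the three estimates.

Fix a solution and a time $t\in[0,t_m)$. Put
$\mathbf d=\mathbf w(t)\wedge\mathbf c$ and
\begin{align*}
\mathbf m(\tau)=\mathbf 0\wedge\inf_{\tau\le\theta\le t}\mathbf H(\theta),
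\qquad 0\le\tau\le t.
\end{align*}
The vector $\mathbf m(\tau)$ is finite because $\mathbf H$ is continuous, and
$\mathbf m(0)\le\mathbf m(\tau)\le\mathbf H(t)$.

For $0\le\tau\le\theta\le t$, the shifted trajectory $x(\tau+\cdot)$ is the
solution from $x(\tau)$ with input $w(\tau+\cdot)$. Apply \eqref{eq:A1} to it
at time $\theta-\tau$. By \eqref{eq:sub}, and because the gains vanish on
$[0,\infty)$, we obtain
\begin{align}
\mathbf H(\theta)\ge\big(\beta_i(\sigma_i(x(\tau)),\theta-\tau)\big)_i
\wedge\mathbf d\wedge\Gamma(\mathbf m(\tau)).\label{eq:restart}
\end{align}
The right-hand side is nonpositive. We use \eqref{eq:restart} twice.

\subsection{Lower Boundedness of $\mathbf H(t)$}

Take $\tau=0$ in \eqref{eq:restart} and minimize over $\theta\in[0,t]$. This
gives
$\mathbf m(0)\ge\Omega(x(0))\wedge\mathbf d\wedge\Gamma(\mathbf m(0))$. By
\eqref{eq:static},
\begin{align}
\mathbf H(t)\ge\mathbf m(0)\ge Q(\Omega(x(0)))\wedge Q(\mathbf d).
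\label{eq:m0}
\end{align}
Since $Q(\mathbf d)=Q(\mathbf w(t))\wedge Q(\mathbf c)$, this proves
\eqref{eq:bound}.

\subsection{Decay of the Transient}\label{sec:decay}

Let $\underline\sigma$ be any number such that
$\sigma_i(x(\tau))\ge\underline\sigma$ for all $i$ and all $\tau\in[0,t]$. Set
$t_k=2^{-k}t$. Take $\tau=t_{k+1}$ in \eqref{eq:restart} and minimize over
$\theta\in[t_k,t]$. For such $\theta$ we have $\theta-\tau\ge t_{k+1}$, so
\begin{align*}
\mathbf m(t_k)\ge\mathbf B(\underline\sigma,t_{k+1})\wedge\mathbf d
\wedge\Gamma(\mathbf m(t_{k+1})),\qquad k\ge0.
\end{align*}
Substitute these inequalities into one another for $k=0,\ldots,q-1$. By
\eqref{eq:minpres} and $\mathbf m(t_q)\ge\mathbf m(0)$,
\begin{align*}
\mathbf m(t_0)\ge\bigwedge_{k=0}^{q-1}
\Big(\Gamma^k(\mathbf B(\underline\sigma,t_{k+1}))\wedge\Gamma^k(\mathbf d)\Big)
\wedge\Gamma^q(\mathbf m(0)).
\end{align*}
By \eqref{eq:iterates}, we have $\Gamma^k(\mathbf d)\ge Q(\mathbf d)$, and the
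last term tends to $\mathbf 0$ as $q\to\infty$. The other terms are
nonpositive, so the last term drops out in the limit. Taking smallest entries
and recalling \eqref{eq:betahat}, we arrive at
\begin{align}
h(x(t))\ge\min\big\{\hat\beta(\underline\sigma,t),\,\low{Q(\mathbf d)}\big\}.
\label{eq:decay}
\end{align}

\subsection{ISSf of the Overall System}

We first check \eqref{eq:UO}. Let $\mu$ denote the argument of $\alpha^o$
there. By \eqref{eq:A2},
$\sigma_i(x(t))\ge\alpha_i^o(\mu)\ge\alpha^o(\mu)$. Also
$c_i^o\ge\mu\ge\alpha^o(\mu)$. The minimum over $i$ gives \eqref{eq:UO}, along
all solutions.

To prove \eqref{eq:ISSf}, write $u=\einf{\psi^w(w(\cdot))}{[0,t)}$ and
\begin{align*}
\rho=\phi(\sigma(x(0))),\qquad \ell=\min\{\chi(u),c\}.
\end{align*}
We have $\Omega(x(0))\ge\mathbf B(\sigma(x(0)),0)$ and
$\mathbf w(t)\ge\mathbf X(u)$. The definitions \eqref{eq:formulas} therefore
give
\begin{subequations}\label{eq:levels}
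\begin{align}
\rho&\le\min\{\sigma(x(0)),\low{Q(\Omega(x(0)))}\},\\
\ell&\le\min\{u,0,\low{Q(\mathbf d)}\}.
\end{align}
\end{subequations}
Hence \eqref{eq:m0} yields
\begin{align}
h(x(t))\ge\low{\mathbf m(0)}\ge\min\{\rho,\ell\}.\label{eq:cases}
\end{align}
If $\ell\le\rho$, then $h(x(t))\ge\ell$, and \eqref{eq:ISSf} holds.

If $\ell>\rho$, apply \eqref{eq:UO} at any time $\tau\in[0,t]$. By
\eqref{eq:sub}, \eqref{eq:levels}, and \eqref{eq:cases}, all four entries of
the minimum are at least $\rho$:
\begin{align*}
\min_jc_j^o&\ge\sigma(x(0))\ge\rho,\\
\einf{h_j(x(\cdot))}{[0,\tau)}&\ge\low{\mathbf m(0)}\ge\rho,\\
\einf{\psi_j^w(w(\cdot))}{[0,\tau)}&\ge\min\{u,0\}\ge\ell>\rho.
\end{align*}
Thus $\sigma_i(x(\tau))\ge\sigma(x(\tau))\ge\alpha^o(\rho)$, and we may take
$\underline\sigma=\alpha^o(\rho)$ in \eqref{eq:decay}. The result is
$h(x(t))\ge\min\{\beta(\sigma(x(0)),t),\ell\}$, which is \eqref{eq:ISSf}. This
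completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{remark}
Section~\ref{sec:decay} and Lemma~\ref{lem:KL} together replace
\cite[Lemma~1]{WLJ26}. The proof of that lemma perturbs $\Gamma$, defines two
sequences of times, runs an induction along them, introduces a comparison
signal on $[0,\infty)$, and adapts the construction of $\mathcal{KL}$ functions
in \cite[Lemma~2.7]{SW95}. None of these steps occurs here. The difference is
that settling times must be chosen in terms of the initial state and the
desired accuracy, whereas the times $2^{-k}t$ depend on neither. Nor has the
work been moved into a citation. Apart from existence and uniqueness for
\eqref{eq:sys}, the proof and the two appendices use only elementary analysis.
\end{remark}

\section{An Application to Linear Gains}\label{sec:linear}

Formula \eqref{eq:betahat} can be evaluated. Suppose that
Assumption~\ref{as:ISSf} holds with $\sigma_i=h_i$ and, for $s\le0$,
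\begin{align*}
\gamma_{ij}(s)=\kappa_{ij}s,\qquad\beta_i(s,t)=Me^{-\lambda t}s,
\end{align*}
where $0\le\kappa_{ij}\le\kappa$, $0<\kappa<1$, $M\ge1$, and $\lambda>0$. Then
\eqref{eq:SG} holds, and $\low{\Gamma(\mathbf s)}\ge\kappa\low{\mathbf s}$ for
$\mathbf s\le\mathbf 0$. Consequently $c=\min_ic_i$, and $\phi(s)=Ms$ for
$s\le0$.

Let $p=\log_2(1/\kappa)$ and $t>0$. With $y=2^{-k-1}\lambda t$, we have
\begin{align*}
\kappa^ke^{-y}=\Big(\frac{2}{\lambda t}\Big)^py^pe^{-y}
\le\Big(\frac{2p}{e\lambda t}\Big)^p.
\end{align*}
The transient bound in Corollary~\ref{cor:sigma} therefore satisfies
\begin{align*}
\beta(s,t)\ge M^2s\,\min\Big\{1,\Big(\frac{2p}{e\lambda t}\Big)^p\Big\},
\qquad s\le0.
\end{align*}
This estimate does not depend on $N$. It is only polynomial in $t$, and we do
not claim that the rate is optimal.

\section{Conclusion}\label{sec:conclusion}

We have reproved the small-gain theorem of \cite{WLJ26} under its original
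hypotheses: ISSf estimates in minimum form, an observability-type assumption,
and the cyclic condition on the negative real axis. One restarted inequality
gives both conclusions. Used at time zero, it gives the uniform lower bound.
Used at the times $2^{-k}t$, it gives the decay, with an explicit transient
bound valid on the maximal interval of existence. The substitution relies on
\eqref{eq:minpres}, so additive interconnections are not covered by the
argument as it stands.

\appendices

\section{Iterates of the Gain Operator}\label{app:gain}

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:SG}. Then \eqref{eq:static} and \eqref{eq:iterates} hold for
every $\mathbf a\le\mathbf 0$ and every $\mathbf v\in\R^N$.
\end{lemma}

\begin{IEEEproof}
Let $\mathbf v\ge\mathbf a\wedge\Gamma(\mathbf v)$, and start from any index
$i_0$. As long as $v_{i_k}<a_{i_k}$, we have
$v_{i_k}\ge\Gamma_{i_k}(\mathbf v)$, so we can choose $i_{k+1}\ne i_k$ with
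$v_{i_k}\ge\gamma_{i_ki_{k+1}}(v_{i_{k+1}})$. No index is visited twice.
Indeed, the first repeated index $j$ would satisfy $v_j<a_j\le0$ and
$v_j\ge g(v_j)$, where $g$ is the composition of the gains around a simple
cycle. This contradicts \eqref{eq:SG}. The process therefore stops at some
$k\le N-1$ with $v_{i_k}\ge a_{i_k}$, and
\begin{align*}
v_{i_0}&\ge\gamma_{i_0i_1}\circ\cdots\circ\gamma_{i_{k-1}i_k}(a_{i_k})\\
&\ge\big(\Gamma^k(\mathbf a)\big)_{i_0}\ge\big(Q(\mathbf a)\big)_{i_0},
\end{align*}
where the composition is the identity if $k=0$. This proves \eqref{eq:static}.

By \eqref{eq:minpres}, the vector
$\mathbf v=\mathbf a\wedge\Gamma(\mathbf a)\wedge\cdots\wedge\Gamma^k(\mathbf a)$
satisfies the premise of \eqref{eq:static}. Hence
$\Gamma^k(\mathbf a)\ge\mathbf v\ge Q(\mathbf a)$.

The vectors $\mathbf p_q=\inf_{k\ge q}\Gamma^k(\mathbf a)$ are therefore
finite, and they increase to a limit $\mathbf p\le\mathbf 0$. Monotonicity of
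$\Gamma$ gives $\mathbf p_{q+1}\ge\Gamma(\mathbf p_q)$, and continuity gives
$\mathbf p\ge\Gamma(\mathbf p)$. By \eqref{eq:static} with $\mathbf 0$ in place
of $\mathbf a$, we get $\mathbf p\ge Q(\mathbf 0)=\mathbf 0$. Since
$\mathbf p_k\le\Gamma^k(\mathbf a)\le\mathbf 0$, the iterates tend to
$\mathbf 0$.
\end{IEEEproof}

\section{The Class of the Transient Bound}\label{app:KL}

\begin{lemma}\label{lem:KL}
Assume \eqref{eq:SG}, and let $\beta_1,\ldots,\beta_N\in\KmL$. Then the
function $\hat\beta$ in \eqref{eq:betahat} belongs to $\KmL$.
\end{lemma}

\begin{IEEEproof}
Let $b_k(s,t)$ be the $k$th term of the infimum. By the closure properties,
$b_0\in\KmL$, and each $b_k$ is either in $\KmL$ or identically zero. For
$r>0$, $s\ge-r$, and $t\ge0$,
\begin{align*}
0\ge b_k(s,t)\ge\low{\Gamma^k(\mathbf B(-r,0))},
\end{align*}
and the right-hand side tends to zero by \eqref{eq:iterates}. The functions
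$\min_{k\le q}b_k\in\KmL$ thus converge to $\hat\beta$ uniformly on
$[-r,\infty)\times\R_+$. It follows that $\hat\beta$ is finite and continuous,
vanishes for $s\ge0$, and tends to zero as $t\to\infty$.

For monotonicity, fix $s<0$ and $t\ge0$. Since $b_0(s,t)<0$ and
$b_k(s,t)\to0$, the infimum is negative and is attained by some $b_k\in\KmL$.
For $s'\le s$ and $0\le t'\le t$,
\begin{align*}
\hat\beta(s',t')\le b_k(s',t')\le b_k(s,t)=\hat\beta(s,t)<0.
\end{align*}
The middle inequality is strict if $s'<s$. It is also strict if $t'<t$ and the
$\beta_i$ increase strictly in time.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{RJ16}
M.~Z. Romdlony and B.~Jayawardhana, ``On the new notion of input-to-state
safety,'' in \emph{Proc. 55th IEEE Conf. Decision and Control}, 2016.

\bibitem{KA19}
S.~Kolathaya and A.~D. Ames, ``Input-to-state safety with control barrier
functions,'' \emph{IEEE Control Syst. Lett.}, vol.~3, pp.~108--113, 2019.

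\bibitem{LXH22}
Z.~Lyu, X.~Xu, and Y.~Hong, ``Small-gain theorem for safety verification of
interconnected systems,'' \emph{Automatica}, vol.~139, 2022.

\bibitem{LXH24}
Z.~Lyu, X.~Xu, and Y.~Hong, ``Small-gain theorem for safety verification under
high-relative-degree constraints,'' \emph{IEEE Trans. Autom. Control},
vol.~69, 2024.

\bibitem{WLJ26}
J.~Wang, T.~Liu, and Z.-P. Jiang, ``Input-to-state safety and small-gain
theorems for large-scale nonlinear systems,'' arXiv:2611.13718, 2026.

\bibitem{JTP94}
Z.-P. Jiang, A.~R. Teel, and L.~Praly, ``Small-gain theorem for ISS systems and
applications,'' \emph{Math. Control Signals Syst.}, vol.~7, pp.~95--120, 1994.

\bibitem{JW08}
Z.-P. Jiang and Y.~Wang, ``A generalization of the nonlinear small-gain theorem
for large-scale complex systems,'' in \emph{Proc. 7th World Congress on
Intelligent Control and Automation}, 2008.

\bibitem{KJ11}
I.~Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general
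nonlinear control systems,'' \emph{IMA J. Math. Control Inf.}, vol.~28,
pp.~309--344, 2011. Numbering as in arXiv:0904.0755.

\bibitem{JL26}
Z.-P. Jiang and T.~Liu, ``Three decades of the nonlinear ISS small-gain
theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.

\bibitem{IS02}
B.~Ingalls and E.~D. Sontag, ``A small-gain theorem with applications to
input/output systems, incremental stability, detectability, and
interconnections,'' \emph{J. Franklin Inst.}, vol.~339, pp.~211--229, 2002.

\bibitem{DRW07}
S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``An ISS small gain theorem
for general networks,'' \emph{Math. Control Signals Syst.}, vol.~19,
pp.~93--122, 2007. See also arXiv:math/0506434.

\bibitem{TWJ09}
S.~Tiwari, Y.~Wang, and Z.-P. Jiang, ``A nonlinear small-gain theorem for
large-scale time delay systems,'' arXiv:0911.1141, 2009.

\bibitem{SW96}
E.~D. Sontag and Y.~Wang, ``New characterizations of input-to-state
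stability,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp.~1283--1294, 1996.

\bibitem{Ruf07}
B.~S. R\"uffer, ``Monotone dynamical systems, graphs, and stability of
large-scale interconnected systems,'' Ph.D. dissertation, Universit\"at Bremen,
2007.

\bibitem{MKG21}
A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for
input-to-state stability of infinite interconnections,'' \emph{Math. Control
Signals Syst.}, vol.~33, pp.~573--615, 2021.

\bibitem{GT01}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations
of Second Order}. Berlin: Springer, 2001.

\bibitem{Hal80}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Huntington, NY:
Krieger, 1980.

\bibitem{SW95}
E.~D. Sontag and Y.~Wang, ``On characterizations of the input-to-state
stability property,'' \emph{Syst. Control Lett.}, vol.~24, pp.~351--359, 1995.

\end{thebibliography}

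\end{document}
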